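# Selecting local sensors for any regular itinerary: a fixed-parameter algorithm for two-way worlds, and approximation via multicut

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent announces a regular language of routes through a building, and an observer must buy sensors that will reveal whether the route taken belongs to it. How hard is it to buy well? Rahmani, Shell, and O'Kane proved the problem NP-hard, and left fixed-parameter algorithms, approximation algorithms, and tractable cases open. We supply all three for *local* sensors: occupancy sensors that each watch one room and beams that each watch one door. If all doors are two-way, a cheapest selection of at most $k$ such sensors can be found in time $2^{O(k^4)}$ times a fixed polynomial, for every itinerary. Dropping either locality or two-way doors makes the problem W[1]-hard. If beams report direction, a linear program approximates the optimum within a constant times the multicut rounding ratio of the floor plan, again for every itinerary. This gives a constant factor for planar two-way worlds. Two case studies, both for two-way worlds with directional beams, identify the temporal-logic itineraries as a maximal polynomial-time class (under natural closure conditions, assuming P ≠ NP) and determine the approximability of connected groups of beams in the plane.

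## I. Introduction

A claim about how a robot, a person, or an animal will move can be checked only if the environment is suitably instrumented. Complete tracking always suffices, but it is usually wasteful, since the observer needs a single bit: did the motion conform to the claim?

Rahmani, Shell, and O'Kane [1] turned this into an optimization problem, *minimal sensor selection to validate an itinerary* (MSSVI). Their model has two distinctive features. The claim is an arbitrary regular language of transitions, and one sensor may watch many places. They proved NP-completeness by placing each sensor in many rooms, and gave an integer program with no guarantee on running time.

One might expect the first feature to be as troublesome as the second. In the product of the world with the itinerary automaton, even a sensor on a single door appears in many places. We show that, under simple physical assumptions, the itinerary affects neither the exponential part of the running time nor the approximation ratio. Our two main results concern local sensors. They allow any itinerary automaton, any sensor costs, and any choice of the rooms and doors at which sensors are available.

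- **Exact selection (Theorem 3).** If every door is two-way, a cheapest certifying selection of at most $k$ sensors can be found deterministically in time $2^{O(k^4)}N^{O(1)}$, where $N$ is the input size.
- **Approximate selection (Theorem 2).** Suppose that all beams report direction, or that the world is two-way and has only beams. Then a rounding algorithm for vertex multicut *in the floor plan* yields an algorithm for MSSVI with the same ratio, up to a constant. With $n$ rooms and doors, the ratios are as follows.

| | Planar floor plan | Any floor plan |
|---|---|---|
| Two-way doors | $O(1)$ | $O(\log n)$ |
| One-way doors allowed | $O(\log^2 n)$ | $n^{1/3+o(1)}$ |

After fixing the model (Section III), we show that in the second setting every failure of a selection has a short witness (Section IV). Section V shows why the assumptions are needed, and Sections VI and VII prove the main results. Section VIII treats temporal-logic itineraries and sensors with large connected footprints.

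## II. Related Work

Validating a story against sensor data was studied by Yu and LaValle [2]. Phatak and Shell [3] added privacy constraints to MSSVI and proved the result PSPACE-complete. We know of no earlier approximation guarantee or fixed-parameter algorithm for MSSVI. In discrete event systems, sensor selection is NP-complete [4]. Rohloff, Khuller, and Kortsarz [5] relate it to a directed cut problem, show it hard to approximate, and give an integer program. Our relaxation uses the pairs-of-states construction found in [1] and [5]. The new step is to round it in the floor plan.

The closest positive results concern *tracking paths*, where all simple paths between two vertices must be told apart. That problem has constant-factor approximations [6], [7], the latter by way of multicut, and a polynomial kernel [8]. Those arguments rely on every solution being a feedback vertex set. A certifying selection may leave an arbitrary graph unobserved.

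With only directional beams on two-way doors, MSSVI turns out to be a group feedback problem (Lemma 6), of the kind treated by Wahlström [9]. The comparison of a shortest path plus an edge against another shortest path, which we use in Theorem 2, appears in his separation oracle. Occupancy sensors and direction-blind beams impose further constraints that this description does not capture. For them we adapt the separator chains of Marx, O'Sullivan, and Razgon [10], together with the standard practice of keeping one partial solution per boundary behavior, as in [11].

## III. Definitions and Problem Statement

This section recalls the model of [1] and specifies the sensors we study.

### A. Worlds and itineraries

A *world graph* $\mathcal G$ is a directed multigraph $(V,E)$, here without loops, with an initial vertex $v_0$ and a set $S$ of sensors. Different sensors have disjoint sets of events, and each edge is labeled with the events it triggers. A *path* is a sequence of consecutive edges, possibly empty and possibly with repetitions. A *walk* is a path from $v_0$.

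For a selection $M\subseteq S$, the *observation* $\beta(p,M)$ of a path $p$ lists, edge by edge, the set of events emitted by sensors in $M$, omitting empty sets. The path is *silent* if this list is empty.

An *itinerary* is a DFA $\mathcal I$ over the alphabet $E$. The *verdict* of a walk is whether $\mathcal I$ accepts it. The *product automaton* $\mathcal P$ tracks both the state of $\mathcal I$ and the current vertex, and so reads exactly the walks.

### B. Local sensors

We call the vertices *rooms*. The edges are partitioned into *doors*. A *one-way* door is a single edge, and a *two-way* door is a pair $e,\bar e$ of opposite edges. A world is *two-way* if all its doors are, and then $\bar p$ denotes the reverse of a path $p$. A *site* is a room or a door, and $n$ is the number of sites.

**Definition 1 (Local world).** A *device* is one of the following.

- An *occupancy sensor* $o$ in a room emits $o^+$ on each edge entering the room and $o^-$ on each edge leaving it.
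- A *directional beam* on a door emits a different event on each edge of the door.
- A *plain beam* on a two-way door emits the same event on both edges.

A world is *local* if every sensor is a device and no two sensors share a site. We identify each sensor with its site. Some sites may have no sensor.

The *site graph* $D$ has the sites as vertices. For each edge from $u$ to $v$ in a door $d$, it has arcs $u\to d\to v$. Simple paths of $D$ between rooms correspond to paths of the world. For two-way worlds we regard $D$ as undirected. It is planar whenever the floor plan is.

**Definition 2 (Anchored world).** A local world is *anchored* if (a) it has no plain beams, or (b) it is two-way and has no occupancy sensors.

A *group* is a sensor built from several devices. Its events on an edge are a function of their events on that edge, and it emits nothing when they emit nothing. A *bundle* is a group that passes on the events of its devices unchanged. To *dissolve* a group is to offer its devices separately.

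### C. Sensor selection

A selection $M$ *certifies* the itinerary if any two walks with the same observation under $M$ have the same verdict. Supersets of certifying selections certify, and certification can be tested in polynomial time [1, Lemma 2].

> **Problem: MSSVI, with costs**
>
> *Input:* A world graph, an itinerary DFA, and a rational cost $c_s\ge 0$ for each sensor.
>
> *Output:* A certifying selection of least total cost, or a report that none exists.

The problem in [1] is the case of unit costs.

## IV. Interchangeable Paths and Conflicts

Two walks with the same observation may differ in many places. In an anchored world, it is enough to examine walks that differ only across two consecutive readings.

**Definition 3 (Interchangeable paths).** For paths $p,p'$ with the same source and the same target, write $p\equiv p'$ if $rpt$ and $rp't$ have the same verdict for every walk $r$ to the source and every path $t$ from the target.

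This is an equivalence relation, and it is preserved by concatenation.

**Definition 4 (Conflict).** A *conflict* is a pair of walks with different verdicts, together with factorizations
$$r\;p_0\,a_1\,p_1\,a_2\,p_2\;t\qquad\text{and}\qquad r\;p'_0\,a'_1\,p'_1\,a'_2\,p'_2\;t .$$
Any factor may be empty, and each $a_i$ and $a_i'$ has at most one edge. A selection $M$ *misses* the conflict if all six paths $p_i,p_i'$ are silent and $\beta(a_i,M)=\beta(a'_i,M)$ for $i=1,2$.

**Lemma 1.** *In an anchored world, a selection certifies if and only if it misses no conflict.*

*Proof.* The walks of a missed conflict have the same observation, which gives one direction. Now suppose $M$ misses no conflict. Then:

(∗) If $rut$ and $ru't$ are walks and $\beta(u,M)=\beta(u',M)$ has length at most two, their verdicts agree.

Let $w,w'$ have the same observation, of length $m$, and let $e_i,e_i'$ be their $i$th non-silent edges. These two edges share an event. For each $i$ we cut both walks at a common room, on the same side of the $i$th reading.

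In case (a) of Definition 2, edges that share an event have the same source or the same target. Cut there.

In case (b), $e_i$ and $e_i'$ are equal or opposite. We claim that their sources are joined by a silent path. For $i=1$, both are silently reachable from $v_0$. If the claim holds for $i$, then it also holds for the targets, which are either equal or the sources exchanged. Hence it holds for $i+1$. Let $z$ be a silent path from the source of $e_i'$ to that of $e_i$. Insert $z\bar z$ into $w'$ just before $e_i'$, which preserves the verdict by (∗). Cut $w'$ between $z$ and $\bar z$, and cut $w$ just before $e_i$.

In both cases we obtain $w=u_0\cdots u_m$ and $w'=u_0'\cdots u_m'$. The pieces $u_i$ and $u_i'$ start in the same room and have the same observation, of length at most two. Each hybrid $u_0'\cdots u_{j-1}'u_j\cdots u_m$, for $0\le j\le m+1$, is therefore a walk. By (∗), consecutive hybrids have the same verdict. Hence so do $w$ and $w'$. ∎

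## V. Hardness of MSSVI with Simple Sensors

Before giving algorithms, we mark their limits. *Multicut* asks for a cheapest set of edges of a graph $H$ that meets every $s_i$–$t_i$ path, for given pairs $(s_i,t_i)$. *Label Cut* asks for the fewest labels whose edges separate $s$ from $t$ in an edge-labeled graph. For every $\varepsilon>0$, Label Cut is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ [14].

**Theorem 1.**

1. *Undirected Multicut reduces to MSSVI in anchored two-way worlds, and Directed Multicut reduces to MSSVI in anchored worlds. Both reductions preserve costs.*
2. *Deciding whether $k$ sensors suffice is W[1]-hard in $k$ for local worlds with one-way doors. It is also W[1]-hard for two-way worlds whose sensors are bundles of at most two beams.*
3. *Label Cut reduces, preserving costs, to MSSVI in planar two-way local worlds with plain beams and one occupancy sensor.*

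*Proof.* (1) Let $H$ be undirected and, without loss of generality, connected. Make each edge a two-way door with a plain beam of the same cost, and choose $v_0$ arbitrarily. For each pair, add a new door $s_it_i$ with a free plain beam. Accept a walk if it crosses some new door and its latest such crossing goes from an $s_i$ to $t_i$.

Every new beam is needed, since recrossing its door changes the verdict. If $s_i$ and $t_i$ are joined by a silent path, the two directions of crossing can be confused. Conversely, suppose the selection consists of a multicut and all the new beams. As in Lemma 1, walks with equal observations make corresponding crossings from the same component of the silent subgraph. They therefore cross new doors in the same direction, and the selection certifies.

If $H$ is directed, make each arc a one-way door with a beam of the same cost. Add a room $v_0$, and rooms $a_i,b_i,z_i$ for each pair. Add one-way doors $v_0a_i$ and $b_iz_i$ with free beams, and one-way doors $a_ib_i$, $a_is_i$, $t_ib_i$ without sensors. Reject exactly the empty walk and the walks $v_0a_ib_iz_i$. All the free beams are needed. Given them, another walk can be confused with $v_0a_ib_iz_i$ exactly when $H$ has a silent $s_i$–$t_i$ path.

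(2) Directed Multicut with four pairs is W[1]-hard in the size of the cut [12]. The reduction above adds eight necessary sensors, which proves the first claim.

For the second we use a paired-cut construction in the spirit of [13]. Take an instance of Multicolored Clique with classes $V_1,\dots,V_\kappa$, in which every vertex has a neighbor in every other class. Join $s$ to $t$ by $\kappa$ strings. String $i$ is a series of blocks, one for each $v\in V_i$. The block of $v$ has $\kappa-1$ parallel paths, one for each $j\ne i$, and path $j$ consists of one copy of each input edge between $v$ and $V_j$. Apply the undirected reduction in (1) to the pair $(s,t)$, and bundle the beams on the two copies of each input edge.

An $s$–$t$ cut must sever all the paths of some block in every string, so it has at least $\kappa(\kappa-1)$ edges. If $\binom\kappa2$ bundles form a cut, all their copies lie in these $\kappa$ blocks, one on each path. The corresponding vertices then form a clique. Conversely, the edges of a clique give such a cut. Take $k=\binom\kappa2+1$.

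(3) Regard the Label Cut instance as directed. Subdivide each arc, and give its first half a fresh label that cannot be bought. The label sequences of $s$–$t$ paths now form a language $K$ with a DFA of polynomial size.

Create rooms $v_0,a,b$, and a room $m_i$ for each label $i$. Put a free occupancy sensor in $v_0$, and join $v_0$ to $a$ and $b$ by doors without sensors. Join $m_i$ to $b$ by a door with a free plain beam $f_i$. Join $m_i$ to $a$ by a door that has a plain beam $g_i$ of cost 1 if $i$ is an original label, and no sensor otherwise. This floor plan is planar. Accept a walk if it first moves to $a$, never returns to $v_0$, and its crossings of the beams $f_i$ spell a word of $K$.

Call $i$ selected if $g_i$ is. Suppose some word of $K$ has no selected label. Two walks can shuttle between $a$ and $b$ through the rooms $m_i$ named by this word, one beginning at $a$ and the other at $b$. They have equal observations and different verdicts.

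Conversely, suppose the selected labels form a cut, and add all the free sensors. The observation reveals the word spelled and any return to $v_0$. If the word is in $K$ and there is no return, consider the first event $f_i$ or $g_i$ with $i$ selected. It occurs on entering $m_i$, so it tells us whether the agent came from $b$ or from $a$. The parity of the number of earlier $f$-events then reveals the first move, and hence the verdict. ∎

Part 2 shows that our exact algorithm needs both of its assumptions, unless FPT = W[1]. Part 3 shows that, unless P = NP, locality alone does not permit polylogarithmic approximation.

## VI. MSSVI via Linear Programming

Throughout this section the world is anchored. We first relax MSSVI, and then round the relaxation.

### A. Linear programming formulation

Introduce a variable $x_s\ge0$ for each sensor, and put $x_s=0$ at sites without sensors. Let $\ell(e)$ be the sum of $x_s$ over the source, door, and target of the edge $e$. Extend $\ell$ additively to paths. For words $a,a'$ of at most one edge each, let $\Delta(a,a')$ be the sum of $x_s$ over the sensors with $\beta(a,\{s\})\neq\beta(a',\{s\})$. There are at most six such sensors.

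> **Minimize** $\sum_s c_sx_s$, subject to the following for each conflict:
> $$\sum_{i=0}^2\big(\ell(p_i)+\ell(p_i')\big)+\sum_{i=1}^2\Delta(a_i,a_i')\ \ge\ 1.\tag{1}$$

**Lemma 2.** *The indicator vector of every certifying selection is feasible, and the program can be solved in polynomial time.*

*Proof.* For an indicator vector, the left side of (1) is an integer, and it is zero only if the conflict is missed.

Take five layers, numbered 0 to 4, each consisting of all pairs of states of $\mathcal P$. Within layers 0 and 4, both states read the same edge, at weight zero. Within layers 1, 2, and 3, either state reads an edge $e$, at weight $\ell(e)$. Moving from layer 0 to 1, or from 3 to 4, is free and changes neither state. In moving from layer 1 to 2, or from 2 to 3, the states read $a$ and $a'$, at weight $\Delta(a,a')$.

Conflicts correspond to paths from the initial pair in layer 0 to pairs in layer 4 with exactly one accepting state. Constraints (1) say that all these paths have weight at least 1. The usual shortest-path potentials express this with polynomially many linear constraints. ∎

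### B. Rounding in the floor plan

The following is the standard rounding task for vertex multicut. It makes no reference to the itinerary.

**Definition 5 ($\gamma$-rounding).** A *$\gamma$-rounding* receives lengths $y\ge 0$ on the sites, zero where there is no sensor. It returns a set $X$ of sensors of cost at most $\gamma\sum_s c_sy_s$. Whenever $v$ is reachable from $u$ in $D-X$, the graph $D$ must contain a $u$–$v$ path whose inner vertices have total length less than 1. For a randomized rounding, the cost is measured in expectation.

**Theorem 2.** *In an anchored world, for any itinerary, one call to a $\gamma$-rounding converts any feasible $x$ into a certifying selection of cost at most $36(\gamma+1)\sum_s c_sx_s$. In particular, a polynomial-time $\gamma$-rounding gives a $36(\gamma+1)$-approximation for MSSVI.*

*Proof.* Put $\theta=1/36$. Round $y=x/\theta$ to obtain $X$, and let
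$$M=X\cup\{s: x_s\ge\theta\}.$$
The cost bound is immediate. We show that $M$ misses no conflict.

For rooms $u,v$, let $\sigma(u,v)$ be an $\ell$-shortest path from $u$ to $v$, empty if $u=v$. It need not be silent. No site of a silent edge is in $M$, so a silent edge has $\ell(e)<3\theta$. If a nonempty silent path leads from $u$ to $v$, then $x_u,x_v<\theta$, and $D$ has a $u$–$v$ path whose inner sites have total $x$-value below $\theta$. Since $\ell$ counts each inner site at most twice,
$$\ell(\sigma(u,v))<4\theta.\tag{2}$$

Two paths with the same ends and with total $\ell$-length below 1 are interchangeable. Otherwise they would serve as $p_0,p_0'$ in a conflict that violates (1).

We claim that *every silent path $p$ from $u$ to $v$ satisfies $p\equiv\sigma(u,v)$*, however long it is. This is clear for the empty path. Otherwise, write $p=qe$, where $q$ ends in a room $z$. By induction, $p\equiv\sigma(u,z)e$. By (2), the paths $\sigma(u,z)e$ and $\sigma(u,v)$ have total length below $11\theta<1$. They are therefore interchangeable, which proves the claim.

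Now suppose $M$ misses a conflict. Replace each of its six silent paths by the corresponding $\sigma$. By the claim, neither verdict changes, so we still have a conflict. Its six paths have total length below $24\theta$. No sensor counted in $\Delta(a_i,a_i')$ belongs to $M$, so the two $\Delta$ terms sum to at most $12\theta$. The left side of (1) is thus below $36\theta=1$, a contradiction. By Lemma 1, $M$ certifies. ∎

**Corollary 1.** *In anchored worlds, MSSVI has randomized polynomial-time approximation algorithms with the following ratios:*

- *$O(1)$ for two-way worlds whose floor plan is planar, or excludes any fixed minor;*
- *$O(\log n)$ for all two-way worlds;*
- *$O(\log^2n)$ for planar worlds with one-way doors;*
- *$n^{1/3+o(1)}$ in general.*

*Proof.* Vertex-weighted roundings with $\gamma=O(\log^2 n)$ for planar digraphs and $\gamma=n^{1/3+o(1)}$ for all digraphs are given in [18] and [19]. Sites without sensors have length zero, so we may give them a prohibitive cost.

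For undirected graphs we use padded decompositions. Given edge lengths, one can efficiently sample a partition into parts of weak diameter at most $1/2$ that splits any given ball of radius $\rho$ with probability $O(\rho\log n)$ [15]. When a fixed minor is excluded, the probability is $O(\rho)$ [16], [17].

Subdivide each edge $uv$ of $D$ into halves of lengths $y_u/2$ and $y_v/2$, and sample such a partition. Put $v$ in $X$ if the ball of radius $y_v/2$ about $v$ is split. The balls of adjacent sites intersect, so each component of $D-X$ lies within one part. This is the required rounding. ∎

**Corollary 2.** *Suppose the sensors are bundles of at most $d$ devices, and dissolving them gives an anchored world. Then the ratios of Corollary 1 hold with an additional factor $d$.*

*Proof.* Charge each device the full cost of its bundle. This raises the optimum by a factor of at most $d$. Approximate the dissolved instance, and buy every bundle that contains a chosen device. ∎

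## VII. MSSVI via Chains of Separators

In this section the world is local and two-way, with any mixture of the three devices, and $k\ge1$. We first find a small reference selection that determines the verdict. After that, the itinerary is needed only for a final test.

### A. A reference selection

Let $\mathcal G^+$ be the anchored world obtained by making every beam directional.

**Lemma 3.** *In polynomial time, one can either conclude that no selection of at most $k$ sensors certifies in $\mathcal G$, or find a selection $Z$ of size $O(k^2)$ that certifies in $\mathcal G^+$.*

*Proof.* A selection that certifies in $\mathcal G$ also certifies in $\mathcal G^+$. Solve the linear program for $\mathcal G^+$ with unit costs, and stop if it is infeasible or its value exceeds $k$. By Theorem 2, it now suffices to round lengths $y$ of total $\tau\le36k$ to a set $X$ of size $O(\tau^2)$. We use a simple form of region growing [20].

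Measure distances in the remaining graph, counting both endpoints. Suppose some $u$ has a vertex at finite distance at least 1. For $\rho\in[1/4,1/2]$, define the ball $\{v:\operatorname{dist}(u,v)<\rho\}$ and the sphere
$$\{v:\operatorname{dist}(u,v)-y_v<\rho\le \operatorname{dist}(u,v)\}.$$
The sphere consists of sensors and contains every neighbor of the ball. Its average size over $\rho$ is at most $4\tau$. Add a smallest sphere to $X$, delete it together with its ball, and repeat.

Each round deletes an initial segment of a shortest path, of length at least $1/4$. So there are at most $4\tau$ rounds, and $|X|\le16\tau^2$. Two vertices in one ball, or in one component of the final graph, are at distance less than 1. ∎

Fix $Z$. We will use it only through the following property.

(†) Walks with the same observation under $Z$ in $\mathcal G^+$ have the same verdict.

### B. Dividing the world

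For a set $U$ of sites, $\partial U$ is the set of its neighbors outside $U$ in $D$. A *border* of $U$ is any set of sites that contains an endpoint of every edge of $D$ leaving $U$. The *closure* $\operatorname{cl}(U)$ is $U$ together with the end rooms of its doors.

**Definition 6 (Wing, division).** A *wing* is a nonempty connected set $A$ of sites, disjoint from $Z\cup\{v_0\}$, such that $\partial A$ contains only rooms. A *division* of a set of sites is an ordered partition of it, with each part designated as either a single site or a wing. It has *width* at most $w$ if each wing has at most $w$ neighbors and each union of an initial segment of parts comes with a border of size at most $w$.

Call a selection *relevant* if it certifies in $\mathcal G$, has at most $k$ sensors, and has no certifying proper subset.

**Lemma 4.** *Given a wing $A$, one can compute in polynomial time at most $|\partial A|^2$ divisions of $A$, each of width at most $|\partial A|+6k$, with the following property. For every relevant $M$ that meets $A$, one of these divisions has no wing containing all of $M\cap A$.*

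*Proof.* For distinct $a,b\in\partial A$, let $H_{ab}=D[A\cup\{a,b\}]$. If $A$ is not a single door, fix for each $a\in\partial A$ an *entrance*: an edge $e_a$ out of $a$ whose door and target both lie in $A$. One exists because $A$ is connected.

*Step 1: $M\cap A$ separates $a$ from $b$ in some $H_{ab}$, or contains the door or target of some entrance.*

Suppose not. Since $M\setminus A$ does not certify, two walks have different verdicts and the same observation under $M\setminus A$. Their edges with doors in $A$ form excursions. Each excursion starts at some $a\in\partial A$ and stays in $A$ until it reaches some $b\in\partial A$ or the walk ends. No other edge has a site in $A$.

If $a\ne b$, replace the excursion by an $a$–$b$ path whose inner sites lie in $A\setminus M$. If $a=b$, replace it by $e_a\bar e_a$. If the walk ends in $A$, replace it by $e_a$. The last two cases cannot occur when $A$ is a single door.

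Sensors outside $A$ register only the departure from $a$ and the arrival at $b$. These are simultaneous exactly when $A$ is a single door. So no selection disjoint from $A$ notices the replacements, and by (†) both verdicts are unchanged. The new walks trigger nothing in $M\cap A$, and hence have the same observation under $M$. This contradicts certification.

*Step 2: divisions for entrances.*

For each entrance, take its door and its target as single sites, and the components of the rest of $A$ as wings, in any order. These two sites, together with $\partial A$, contain the neighbors of every wing and form a border of every initial union. If $M$ contains either site, this division has the required property.

*Step 3: a chain of separators.*

Fix $a\ne b$. We maintain a partition of the vertices of $H_{ab}$ into
$$X_0=\{a\},\ R_0,\ X_1,\ R_1,\ \dots,\ X_q,\ R_q,\ X_{q+1}=\{b\}.$$
Here $X_1,\dots,X_q$ are inclusion-minimal $a$–$b$ separators of size at most $k$, and each edge lies within $X_i\cup R_i\cup X_{i+1}$ for some $i$. Initially $q=0$ and $R_0=A$.

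Using maximum flow, test whether some $R_i$ contains an $a$–$b$ separator of size at most $k$. If so, take a minimal one, $X$. By minimality of $X_i$, each vertex of $X_i$ is joined to $a$ through earlier sets of the partition. So $X_i$ lies in the component of $a$ in $H_{ab}-X$. Likewise, $X_{i+1}$ lies in the component of $b$. Replace $R_i$ by three sets: its part in the component of $a$, then $X$, then the rest. This preserves the invariant. After at most $n$ insertions, no $R_i$ contains a separator of size at most $k$.

*Step 4: the division for this chain.*

Take the sites of $K=A\cap\operatorname{cl}(X_1\cup\dots\cup X_q)$ as single sites. Every door in $K$ has both ends in $K\cup\partial A$, so the components of $D[A]-K$ are wings. Each lies within one $R_i$. Order all the parts by their position in the chain, breaking ties arbitrarily, and put
$$B_i=\partial A\cup\operatorname{cl}(X_i\cup X_{i+1}).$$
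This set has size at most $|\partial A|+6k$. It contains $K\cap R_i$, and hence all neighbors of the wings in $R_i$. It is therefore a border of every initial union whose last part lies in $X_i\cup R_i$.

If $M\cap A$ separates $a$ from $b$, then by Step 3 it lies in no single $R_i$, and so in no single wing. Together with Steps 1 and 2, this proves the lemma. ∎

### C. Discarding partial selections

**Definition 7 (Substitute).** Let $J,J'$ be selections within a set $U$ of sites. Call $J'$ a *substitute* for $J$ in $U$ if it is no larger and no more expensive and, for every selection $O$ disjoint from $U$, the selection $J'\cup O$ certifies whenever $J\cup O$ does.

This relation is transitive. Substitutes in disjoint sets combine to give a substitute in their union, since they can be exchanged one at a time.

**Lemma 5.** *Let $U$ have a given border of size at most $w$, where $w>|Z|+k$. Any family of selections of size at most $k$ within $U$ can be trimmed to a subfamily of size $2^{O(w^2)}$ that contains a substitute for each original member. The time is polynomial in $N$ and the size of the family.*

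*Proof.* Add $Z\cup\{v_0\}$ to the border, and let $B$ be the closure of the result. Then $U^\circ=U\setminus B$ is a union of components of $D-B$. For a selection $J$ in the family, put $T=B\cup\operatorname{cl}(J)$. This set lies in $B\cup U^\circ$ and has size $O(w)$.

Cutting a walk at each visit to a room of $T$ produces pieces of three forms, which we describe as follows.

1. An edge whose door is in $T$ is described by its source, door, and target.
2. A nonempty path between rooms of $T$ with no inner site in $T$ is described by its source, its target, and whether it has more than one edge.
3. A nonempty final path that leaves a room of $T$ and never meets $T$ again is described by its source.

Call a piece *internal* if its doors lie in $U^\circ$. Because $B$ is closed, any other piece has no site in $U^\circ$.

Number the sites of $T\setminus B$ arbitrarily, and let the sites of $B$ keep their names. The *signature* of $J$ records which sites of $T$ are rooms, which belong to $J$, the kind of each sensor in $J$, and the set of descriptions of all possible internal pieces. Graph search computes it, and there are $2^{O(w^2)}$ signatures. Keep a cheapest selection for each signature.

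Suppose $J$ and $J'$ have the same signature. The numbering gives a bijection $\varphi:T\to T'$ that fixes $B$ and maps $J$ to $J'$. Transform a walk by replacing each internal piece with an internal piece for $T'$ that has the corresponding description. Leave the other pieces alone. They meet $T$ only in $B$, so the result is a walk.

Let $O$ be disjoint from $U$. Any sensor of $Z\cup O$ that fires on an internal piece lies in $B$, and any sensor of $J$ lies in $T$. The description of the piece determines what these sensors emit, and which events are simultaneous. Two things follow.

- The observation under $Z$ in $\mathcal G^+$ is unchanged, so by (†) the verdict is unchanged.
- The new observation under $J'\cup O$ is the old observation under $J\cup O$, with events renamed according to $\varphi$.

Thus two walks that refute $J\cup O$ are transformed into two walks that refute $J'\cup O$. By symmetry, one of these selections certifies exactly when the other does. ∎

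### D. The algorithm

**Theorem 3.** *Given a two-way local world, any itinerary, sensor costs, and $k$, one can find a cheapest certifying selection of at most $k$ sensors, or report that none exists, in deterministic time $2^{O(k^4)}N^{O(1)}$.*

*Proof.* Compute $Z$ by Lemma 3. We define a procedure $\mathrm{Solve}(A,j)$ for wings $A$. It returns a family containing a substitute for $M\cap A$ in $A$, for every relevant $M$ with $|M\cap A|\le j$. For $j=0$, it returns $\{\varnothing\}$.

To *scan* a division with budget $j$, start with the family $\{\varnothing\}$ and process the parts in order. A single site offers the empty selection and its sensor, if it has one. A wing $A'$ offers the members of $\mathrm{Solve}(A',j)$. At each part, form all unions of a current selection with an offered one, discard those larger than $k$, and trim by Lemma 5. If a relevant $M$ has at most $j$ sensors in each wing, then by induction the family always contains a substitute for the portion of $M$ in the parts processed so far.

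For $j\ge1$, $\mathrm{Solve}(A,j)$ scans each division from Lemma 4 with budget $j-1$. It pools the results, adds $\varnothing$, and trims using the border $\partial A$. If $1\le|M\cap A|\le j$, one of these divisions has at most $j-1$ sensors of $M$ in each wing. So the procedure is correct.

Finally, divide the whole world into the single sites of $\operatorname{cl}(Z\cup\{v_0\})$ and the components of the remainder, which are wings. This division has width $O(k^2)$. Scan it with budget $k$, test each resulting selection, and return a cheapest one that certifies. If a solution exists, some optimal solution is relevant, and its substitute is also optimal.

The recursion has depth at most $k$, and each level adds at most $6k$ to the width. All widths are therefore bounded by some $w=O(k^2)$. Each call scans at most $w^2$ divisions, and the wings of one division are disjoint. So there are at most $(k+1)w^{2k}n$ calls, each taking time $2^{O(w^2)}N^{O(1)}$ apart from its recursive calls. ∎

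A few exceptions to the assumptions can be tolerated, such as the beam guarding three doors in the running example of [1].

**Corollary 3.** *Suppose that dissolving all groups gives a local world, and that at most $h$ sites are one-way doors or hold a device belonging to a group. Then the conclusion of Theorem 3 holds with time $2^{O((k+h)^4)}N^{O(1)}$.*

*Proof.* In forming $\mathcal G^+$, also dissolve the groups and put a beam on every one-way door. A solution of size $k$ gives one of size at most $k+h$ in $\mathcal G^+$. In Lemma 3, use this bound, and place all one-way doors in $X$ before growing regions. Afterwards, add all the exceptional sites to $Z$.

Wings, taken in the undirected graph underlying $D$, now contain only two-way doors and ungrouped sensors. The events of a group are determined by those of devices in $Z$. So Lemmas 4 and 5 hold, with the same proofs, for partial selections of ungrouped sensors, where $O$ may include any groups. Run the algorithm on the ungrouped sensors. Test each final selection together with each of the at most $2^h$ sets of groups, subject to the size bound. ∎

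## VIII. Case Studies

We now consider two-way worlds in which each sensor is a set of directional beams with its own events. It *covers* the doors on which these beams lie, and several sensors may cover one door.

Call a closed path *trivial* if it is interchangeable with the empty path. Call a door $\{e,\bar e\}$ *neutral* if $e\bar e$ and $\bar ee$ are trivial and appending either edge to a walk never changes its verdict. Both properties can be tested in polynomial time, using language equivalence of the reachable states of $\mathcal P$.

**Lemma 6.** *In such a world, a selection certifies if and only if every uncovered door is neutral and every silent closed path is trivial.*

*Proof.* The conditions are necessary because appending a silent edge or inserting a silent closed path leaves the observation unchanged.

If they hold, then silent paths $p,p'$ with the same ends satisfy $p\equiv p\,\overline{p'}\,p'\equiv p'$. Two walks with equal observations have the same sequence of covered edges. Removing their final silent segments preserves their verdicts, and their remaining silent segments are interchangeable in pairs. ∎

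### A. Case study 1: Itineraries in temporal logic

The languages definable in linear temporal logic on finite traces are exactly the star-free languages (see [21]). By Schützenberger's theorem [22], a regular language is star-free if and only if there is an $m$ such that, for all words $u,z,v$, it contains $uz^mv$ exactly when it contains $uz^{m+1}v$. The itinerary is still given as a DFA.

**Theorem 4.** *Consider two-way local worlds with only directional beams.*

1. *For a star-free itinerary, a selection certifies if and only if it covers every non-neutral door. Hence MSSVI is solvable in polynomial time.*
2. *Let $\mathcal K$ be a class of regular languages that is closed under intersection and inverse homomorphisms and strictly contains the star-free languages. Then MSSVI with unit costs is NP-hard for itineraries in $\mathcal K$.*

*Proof.* (1) Let $z$ be a closed path through neutral doors. Then $z\bar z$ is trivial, and $z^{m+1}\equiv z^m$. Appending $\bar z^{\,m}$ to both sides shows that $z$ is trivial. Apply Lemma 6.

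(2) Take $K\in\mathcal K$ that is not star-free. There are words $u,z,v$ such that membership of $uz^iv$ in $K$ is not eventually constant in $i$. After absorbing a power of $z$ into $u$, this membership is a periodic function $\chi(i)$ with least period $q\ge2$.

Let $H$ be a connected graph of two-way doors whose edges carry labels $g(e)\in\{0,\dots,q-1\}$, with $g(\bar e)=-g(e)$ modulo $q$. At one room of $H$, attach an entry door from a new room $v_0$, and exit doors numbered $0,\dots,q-1$ to another new room. Put beams on these $q+1$ outer doors.

Map the entry edge to $u$, exit edge $j$ to $z^jv$, their reverses to the empty word, and each edge $e$ of $H$ to $z^{g(e)}$. The itinerary is the inverse image of $K$, intersected with the star-free language "the entry edge, then edges of $H$, then an exit edge." It belongs to $\mathcal K$ and has a DFA with a constant number of states.

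The doors of $H$ are neutral. The outer doors are not, since a round trip through any of them spoils an accepted walk. A closed path in $H$ is trivial exactly when its label sum is a period of $\chi$, that is, zero modulo $q$. By Lemma 6, we must select the outer doors and enough doors of $H$ to destroy all closed paths of nonzero sum.

For $q=2$, label every edge 1. This is edge bipartization, the complement of Max-Cut. For $q\ge3$, take an instance of the NP-hard three-terminal cut problem [23] and label its edges 0. Add two doors without sensors, labeled 1 from $t_0$ to $t_1$ and from $t_1$ to $t_2$. If two terminals remain connected in the original graph, some silent closed path has sum 1 or 2. Otherwise the two new doors are bridges of the silent subgraph, and every silent closed path has sum zero. ∎

### B. Case study 2: Connected footprints in the plane

Let the floor plan be a connected plane multigraph $\Gamma$, with rooms as vertices and doors as edges. A sensor has a *connected footprint* if its doors form a connected subgraph of the dual of $\Gamma$. One example is a camera that reports every door crossing in and around a connected set of rooms. Footprints may overlap and may be arbitrarily large.

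**Theorem 5.** *For planar two-way worlds whose sensors are sets of directional beams with connected footprints, MSSVI has a polynomial-time $O(\log n)$-approximation for every itinerary. Achieving a ratio $o(\log n)$ is NP-hard.*

*Proof.* Let $M^*$ be an optimal selection, of cost OPT. First cover the non-neutral doors with the greedy set cover algorithm, at cost $O(\log n)\cdot\mathrm{OPT}$. Let $F$ denote the set of doors covered so far.

All doors of $\Gamma-F$ are neutral, so its paths are invertible up to $\equiv$. The fundamental group of a connected plane graph is generated by conjugates of the boundaries of all its faces but any one. Consequently:

(‡) If all but at most one of the face boundaries of a connected subgraph of $\Gamma-F$ are trivial, then all its closed paths are trivial.

Call a face of $\Gamma-F$ a *region*. A region has one boundary path for each component of $\Gamma-F$ that it touches, and it is *charged* if one of these is nontrivial. If no region is charged, we are done by (‡) and Lemma 6.

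Form a bipartite graph whose nodes are the regions, with weight zero, and the sensors, weighted by cost. Join each sensor to the regions that contain or adjoin one of its doors. Since footprints are connected, buying a sensor merges its neighboring regions and leaves all others unchanged.

We claim that each charged region is connected to another charged region using only sensor nodes in $M^*$. Its nontrivial boundary path bounds a face $f$ of some component $\Gamma_1$ of $\Gamma-F$. Let $\mathcal F$ be the set of faces of $\Gamma_1$ reachable from $f$ by crossing doors covered by $M^*$. Their boundaries form a connected graph $\Gamma_2$.

Each member of $\mathcal F$ is a face of $\Gamma_2$. Any other face of $\Gamma_2$ is bounded by doors that have a member of $\mathcal F$ on exactly one side. These doors are not covered by $M^*$, so that boundary is trivial by Lemma 6. By (‡), some face in $\mathcal F$ other than $f$ has a nontrivial boundary. The region along that boundary is the second charged region we seek.

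We now use the spider lemma of Klein and Ravi [24]. If a node-weighted graph has $h$ terminals of weight zero, and a subgraph of weight $W$ connects each terminal to another, then one can efficiently find a connected subgraph with $j\ge2$ terminals and weight at most $jW/h$.

Apply this to the $h$ charged regions, and buy the sensors found. The cost is at most $j\cdot\mathrm{OPT}/h$, and $h$ falls by at least $j-1\ge j/2$. Repeating until $h=0$ costs at most $2(1+\ln n)\cdot\mathrm{OPT}$ in total.

For hardness we use Set Cover, as in [1]. Take a star centered at $v_0$, with one door per element and one sensor per set, and accept only the empty walk. There is a single face, so every footprint is connected. The certifying selections are exactly the set covers, which are NP-hard to approximate within $o(\log n)$ [25]. ∎

## IX. Conclusion

With local sensors and two-way doors, itinerary validation is fixed-parameter tractable in the number of sensors alone. In anchored worlds, it can be approximated as well as multicut can be rounded in the floor plan. In both results, the size of the itinerary enters only through a fixed polynomial in the running time. Theorem 1 shows what happens beyond these assumptions: paired sensors or one-way doors bring W[1]-hardness, and mixing occupancy sensors with plain beams brings the hardness of Label Cut.

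These are worst-case guarantees. We have neither optimized the constants nor implemented the algorithms. It remains open whether the factor $2^{O(k^4)}$ can be lowered to $2^{O(k\log k)}$, and whether two-way local worlds admit a polynomial kernel.
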